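\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref,tcolorbox}

\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{prop}[equation]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\He}{He}

\title{The Doctrinal Paradox Far from Normal Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A \emph{normal pair} consists of a compound proposition and an aggregation function that never produce the doctrinal paradox. The only nontrivial ones are built from OR, AND, and XOR. We ask ``how rare can the paradox be if neither the proposition nor the aggregation resembles these functions?'' We answer this for uniformly random judgments, when the proposition and the rules aggregating its premises have nonconstant Fourier coefficients that are small relative to their variances. If one of the two verdicts is unbiased, then the paradox has probability at least $\frac1\pi\arccos\frac2\pi-o(1)\approx 28.03\%$, uniformly in the number of judges and the number of premises. Majority functions attain this value in the limit. The bound comes from an asymptotic formula, in terms of permanents, for the covariance between any function of the collective premises and any function of the individual conclusions.
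\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The ``doctrinal paradox'' of Kornhauser and Sager \cite{KS}, formalized by List and Pettit \cite{LP}, concerns $n$ judges who must rule on a proposition $g$ built from $m$ premises. The court may vote on each premise and then apply $g$, or each judge may apply $g$ before the court votes. The paradox occurs when the two verdicts differ. In \cite{Zhang}, Zhang puts the proposition and the voting rule on an equal footing, calling them a \emph{normal pair} if the verdicts always agree. Apart from trivial cases, the two functions must both be ORs, both be ANDs, or both be XORs up to negation. This classification also appears in earlier work of Dokow and Holzman \cite{DH}.

The symmetry of normal pairs suggests a question. Kalai \cite{Kalai} asked which voting rule without influential voters makes Condorcet's paradox least likely, and Mossel, O'Donnell, and Oleszkiewicz \cite{MOO} showed that among neutral rules the answer is asymptotically majority. In a normal pair, the proposition is the same kind of object as the voting rule. What happens, then, if we make such a demand of \textbf{both} functions, and optimize over both? The quantitative theory of the doctrinal paradox \cite{Nehama,FLMM,CFMMS,AF} does not say, because it fixes $g$ and lets its constants depend on $m$.

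Call a nonconstant Boolean function $f$ \emph{$\tau$-flat} if $|\hat f(S)|\le\tau\Var(f)$ for every nonempty $S$. For small $\tau$ this excludes dictatorships, OR, AND, and XOR. It is weaker than asking all influences to be at most $\tau\Var(f)$. Let
\[
p_*=\frac1\pi\arccos\frac2\pi=0.2803\ldots
\]

\begin{thm*}[Corollaries~\ref{cor:maxcorr}, \ref{cor:main} and \ref{cor:sharp}, paraphrased]
Suppose $n$ judges judge $m$ premises by independent fair coins. Suppose the proposition $g$ and the rules $f_1,\ldots,f_m$ that aggregate the premises are $\tau$-flat. The rule that aggregates the conclusion is arbitrary. As $\tau\to0$, uniformly in $m$ and $n$:
\begin{itemize}
\item No function of the collective premises has correlation above $2/\pi+o(1)$ with any function of the judges' individual conclusions.
\item If one of the two verdicts is unbiased, then the paradox has probability at least $p_*-o(1)$.
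\item This value is attained in the limit when all the functions are majorities. With an unbiased verdict, it can be approached only if $g$ is close to a weighted majority and the $f_i$ are close, on a weighted average and up to sign, to a single weighted majority.
\end{itemize}
\end{thm*}

Here are two examples, both with $m$ and $n$ large.
\begin{itemize}
\item Suppose the defendant is liable when most of $m$ factors weigh against him. Majority voting produces the paradox about $28\%$ of the time. The court cannot do asymptotically better with other balanced flat rules, even by using a different rule for each factor and any rule at all for the conclusion.
\item Suppose the defendant is liable when all the elements of at least one of many disjoint causes of action are established, with equal sizes chosen so that $g$ is roughly balanced. This is the ``tribes'' function. Then the two verdicts are asymptotically independent under all flat rules, by Corollary~\ref{cor:maxcorr}.
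\end{itemize}

The closest earlier result is due to Chase, Filmus, Minzer, Mossel, and Saurabh \cite{CFMMS}. For each fixed nontrivial $g$, they show that agreement above some threshold forces the voting rule to correlate with an XOR, and they evaluate the threshold when $g$ is the binary AND. For flat $g$ we remove the dependence on $m$ and evaluate the threshold asymptotically. The main difficulty is to control high Fourier levels with no bound on either $m$ or $n$. Our new ingredient is a martingale argument that does this.

Section~\ref{sec:prelim} fixes notation and collects the tools we borrow. Section~\ref{sec:setup} expands the covariance of the two procedures and identifies its main term. Section~\ref{sec:main} bounds the other terms, proving Theorem~\ref{thm:main}. Section~\ref{sec:compare} derives the consequences for judgment aggregation and sets them beside known results, and Section~\ref{sec:conclusion} lists some open problems.

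\section{Preliminaries and Definitions}
\label{sec:prelim}

\subsection{The Two Procedures}

We write $1$ for True and $-1$ for False. Throughout, $M$ is a uniformly random matrix in $\bits^{m\times n}$, and $M_{ij}$ is the opinion of judge $j$ on premise $i$. Its rows are $M_{i*}$ and its columns are $M_{*j}$. We are given a proposition $g\colon\bits^m\to\bits$ and rules $f_1,\ldots,f_m\colon\bits^n\to\bits$, all nonconstant. The \emph{collective premises} and the \emph{individual conclusions} are
\[
x_i=f_i(M_{i*})\quad(i\in[m]),\qquad y_j=g(M_{*j})\quad(j\in[n]).
\]
Given one more rule $f_0\colon\bits^n\to\bits$, the two \emph{verdicts} are $g(x)$ and $f_0(y)$. The \emph{paradox} is the event that they differ. Normal pairs concern the case $f_0=f_1=\cdots=f_m$.

Let $\cP$ be the space of real functions of $x$, and $\cC$ the space of real functions of $y$. We regard both as spaces of functions of $M$, with $\|G\|^2=\E[G^2]$. A Boolean function or verdict is \emph{balanced}, or \emph{unbiased}, if its mean is $0$. A \emph{weighted majority} is a function $\sgn(\sum_jv_jz_j)$, where $\sgn0=1$. The letter $Z$ denotes a standard Gaussian variable.

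\subsection{Fourier Analysis and Flat Functions}

We use standard facts from \cite{OD}. Write $f(z)=\sum_S\hat f(S)z_S$, where $z_S=\prod_{j\in S}z_j$. For a nonconstant Boolean $f$, define
\[
V(f)=1-(\E f)^2,\qquad f^\circ=\frac{f-\E f}{\sqrt{V(f)}},\qquad W(f)=\sum_j\widehat{f^\circ}(\{j\})^2.
\]
Thus $W(f)$ is the share of the variance that lies on the first level. When $W(f)>0$, let $L_f=W(f)^{-1/2}\sum_j\widehat{f^\circ}(\{j\})z_j$.

Recall that $f$ is \emph{$\tau$-flat} if $|\hat f(S)|\le\tau V(f)$ for all $S\ne\emptyset$. We note three things about this definition.
\begin{itemize}
\item It says that $\E[z_S\mid f=1]$ and $\E[z_S\mid f=-1]$ differ by at most $2\tau$. So the outcome reveals little about any vote or any XOR of votes. It implies $|\widehat{f^\circ}(S)|\le\tau\sqrt{V(f)}\le\tau$.
\item No dictatorship, OR, AND, or XOR is $\frac12$-flat, whatever its arity.
\item The influence $\Inf_j(f)=\sum_{S\ni j}\hat f(S)^2$ is the probability that $j$ is pivotal, so it is at least $|\hat f(S)|$ whenever $j\in S$. Hence $f$ is $\tau$-flat if $\Inf_j(f)\le\tau V(f)$ for all $j$. For monotone $f$ the two conditions are equivalent.
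\end{itemize}

The next lemma is a variance-normalized form of the ``$2/\pi$ theorem'' of \cite{KKMO} and of its stability version from \cite{MORS}.

\begin{lem}
\label{lem:levelone}
If $f$ is $\tau$-flat, then $W(f)\le2/\pi+2\tau$ and $W(f)\le\sqrt{3V(f)}$. Along any sequence with $\tau\to0$ and $W(f)\to2/\pi$, the form $L_f$ is asymptotically standard normal and $\Pr[f\ne\sgn L_f]\to0$.
\end{lem}
\begin{proof}
We drop $f$ from the notation and assume $W>0$. Since $\E L^4\le3$ and $\|f^\circ\|_1=\sqrt V$, H\"older's inequality gives
\[
W=\E[f^\circ L]^2\le\|f^\circ\|_{4/3}^2\|L\|_4^2\le\sqrt3\,\|f^\circ\|_1\|f^\circ\|_2=\sqrt{3V}.
\]

By the $L^1$ Berry--Esseen theorem \cite{Goldstein}, a sum $\sum c_jz_j$ of variance $1$ can be coupled with $Z$ at expected distance at most $\sum|c_j|^3$. So we may assume $\E|L-Z|\le\tau\sqrt{V/W}$. Choose $t$ with $\E\sgn(Z-t)=\E f$. Then $(\E f)^2$ is the Gaussian measure of the square $[-|t|,|t|]^2$. This is at most the measure $1-e^{-t^2}$ of the circumscribed disc, with equality only if $t=0$. Thus $e^{-t^2}\le V$. Since $f\cdot(Z-t)\le|Z-t|$, we get
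\begin{equation}
\label{eq:chain}
\sqrt{VW}-\tau\sqrt{V/W}\le\E[fZ]\le\E[Z\sgn(Z-t)]=\sqrt{2/\pi}\,e^{-t^2/2}\le\sqrt{2V/\pi}.
\end{equation}
Therefore $W-\tau\le\sqrt{2W/\pi}\le W/2+1/\pi$, which is the first bound.

If $\tau\to0$ and $W\to2/\pi$, then $V\ge W^2/3$ keeps $t$ bounded, and every inequality in \eqref{eq:chain} is asymptotically tight. So $t\to0$ and $\E[|Z|-fZ]\to0$. Together with $\E|L-Z|\to0$, this proves the last claim.
\end{proof}

\subsection{Majority Is Stablest}

Let $u$ be a function of independent bits, not necessarily fair. Expand it as $\sum_Ru_R\prod_{i\in R}\xi_i$, where $\xi_i$ is the $i$-th bit normalized to have mean $0$ and variance $1$.

\begin{thm}[Theorem 4.4, \cite{MOO}, paraphrased]
\label{thm:mis}
For all $\alpha,\eps>0$ there are $d_0,\iota>0$ with the following property. Suppose each bit takes each of its values with probability at least $\alpha$, that $|u|\le1$, and that the low-degree influence $\sum_{R\ni i,\,|R|\le d_0}u_R^2$ is at most $\iota$ for each $i$. Then for $0\le\rho\le3/4$,
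\[
\sum_R\rho^{|R|}u_R^2\le\E[\sgn(Z-t)\sgn(Z'-t)]+\eps,
\]
where $Z,Z'$ are standard Gaussians with correlation $\rho$, and $\E\sgn(Z-t)=\E u$.
\end{thm}

The two signs on the right have covariance $\frac2\pi\int_0^\rho e^{-t^2/(1+r)}(1-r^2)^{-1/2}\,dr$, because the derivative of the bivariate normal distribution function in the correlation is the density. At $\rho=1$ this covariance is $1-(\E u)^2$. Now $\frac2\pi(1-r^2)^{-1/2}$ is a probability density on $[0,1]$, and $e^{-t^2/(1+r)}$ is nondecreasing in $r$. So the conclusion of Theorem~\ref{thm:mis} implies
\begin{equation}
\label{eq:mis}
\sum_{R\ne\emptyset}\rho^{|R|}u_R^2\le\frac2\pi\arcsin(\rho)\,\bigl(1-(\E u)^2\bigr)+\eps.
\end{equation}

\subsection{The Main Question}

With this vocabulary, we ask:

\begin{tcolorbox}
If $g$ and $f_1,\ldots,f_m$ are flat, how unlikely can the paradox be?
\end{tcolorbox}

\section{Setting up the Main Problem}
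\label{sec:setup}

We study all of $\cP$ and $\cC$ at once, and not just the two verdicts. Put $\xi_i=f_i^\circ(M_{i*})$ and $\zeta_j=g^\circ(M_{*j})$. The $x_i$ are independent and two-valued, so the products $\xi_R=\prod_{i\in R}\xi_i$ form an orthonormal basis of $\cP$. Likewise the products $\zeta_S$ form an orthonormal basis of $\cC$. We write
\[
G=\sum_{R\subset[m]}G_R\,\xi_R\in\cP,\qquad H=\sum_{S\subset[n]}H_S\,\zeta_S\in\cC,
\]
and let $G^{=d}$ and $H^{=d}$ be the parts indexed by sets of size $d$.

For $U\subset[m]\times[n]$, let $U_i=\{j:(i,j)\in U\}$ and $U^j=\{i:(i,j)\in U\}$. Let $R_U$ and $S_U$ be the sets of rows and of columns that meet $U$. The following lemma is the computation behind \cite[Lemma 4.1]{Zhang}, in the centered form used in \cite[Lemma 2.3]{CF}.

\begin{lem}
\label{lem:coeff}
As functions of $M$, the elements $G\in\cP$ and $H\in\cC$ have Fourier coefficients
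\[
\hat G(U)=G_{R_U}\prod_{i\in R_U}\widehat{f_i^\circ}(U_i),\qquad \hat H(U)=H_{S_U}\prod_{j\in S_U}\widehat{g^\circ}(U^j).
\]
\end{lem}
\begin{proof}
The $f_i^\circ$ have no constant term. So every monomial of $\xi_R$ meets exactly the rows in $R$, and it arises in only one way. The same holds for columns.
\end{proof}

By Parseval's identity, $\Cov(G,H)=\sum_{U\ne\emptyset}\hat G(U)\hat H(U)$. Call $U$ a \emph{matching} if it has at most one cell in each row and in each column. Define $a\in\R^m$, $b_i\in\R^n$, and an $m\times n$ matrix $A$ by
\[
a_i=\widehat{g^\circ}(\{i\}),\qquad b_{ij}=\widehat{f_i^\circ}(\{j\}),\qquad A_{ij}=a_ib_{ij}.
\]
By Lemma~\ref{lem:coeff}, the contribution of the matchings to the covariance is exactly
\[
B_A(G,H)=\sum_{d\ge1}\ \sum_{|R|=|S|=d}G_RH_S\per(A_{R,S}),
\]
where $\per(A_{R,S})$ is the permanent of the submatrix with rows $R$ and columns $S$.

We write $\|A\|$ for the operator norm. If $g$ and the $f_i$ are $\tau$-flat and $\tau\le1/20$, then Lemma~\ref{lem:levelone} gives
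\begin{equation}
\label{eq:norm}
\|A\|\le\Bigl(\sum_ia_i^2\,W(f_i)\Bigr)^{1/2}\le\frac2\pi+2\tau\le\frac34.
\end{equation}
The form $B_A$ makes sense for any real matrix $A$. We bound it using the usual link between permanents and symmetric tensor powers.

\begin{lem}
\label{lem:per}
If $\|A\|,\|A'\|\le\rho\le3/4$, then the $d$-th term of $B_A(G,H)$ has absolute value at most $\rho^d\|G^{=d}\|\|H^{=d}\|$, and
\[
|B_A(G,H)-B_{A'}(G,H)|\le2\|A-A'\|\,\|G\|\,\|H\|.
\]
\end{lem}
\begin{proof}
Let $\mathbf G(i_1,\ldots,i_d)=G_{\{i_1,\ldots,i_d\}}/\sqrt{d!}$ when the indices are distinct, and $0$ otherwise. Define $\mathbf H$ in the same way. These tensors have norms $\|G^{=d}\|$ and $\|H^{=d}\|$, and the $d$-th term equals $\langle\mathbf G,A^{\otimes d}\mathbf H\rangle$. Now use $\|A^{\otimes d}\|\le\rho^d$ and
\[
\|A^{\otimes d}-A'^{\otimes d}\|\le d\rho^{d-1}\|A-A'\|\le2\|A-A'\|,
\]
and sum over $d$ with Cauchy--Schwarz.
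\end{proof}

So the matchings behave like a noise operator of strength $\|A\|$. For XOR pairs the matchings contribute nothing, even though the verdicts are perfectly correlated. What we must decide is therefore:

\begin{tcolorbox}
For flat functions, do the matchings account for the whole covariance?
\end{tcolorbox}

\section{The Main Theorem}
\label{sec:main}

In this section $g,f_1,\ldots,f_m$ are $\tau$-flat, with $0<\tau\le1/20$. We treat the low and high levels of $H$ separately. No restriction on $G$ is needed in either case.

Let $\lambda_k$ be the largest value of $\sum_{T\subset K}\widehat{h^\circ}(T)^2$, over $h\in\{g,f_1,\ldots,f_m\}$ and sets $K$ of at most $k$ arguments of $h$. Flatness gives $\lambda_k\le2^k\tau^2$.

\begin{prop}
\label{prop:low}
If $H_S=0$ whenever $|S|>k$, then
\[
|\Cov(G,H)-B_A(G,H)|\le2\sqrt{(k+1)\lambda_k}\,\|G\|\,\|H\|.
\]
\end{prop}
\begin{proof}
Assume $\|G\|=\|H\|=1$. Only sets $U$ with $|S_U|\le k$ contribute. Call a row $i\in R_U$ \emph{redundant} if $U_i\subset\bigcup_{i'\ne i}U_{i'}$, and define redundant columns in the same way. A row $i\in R_U$ is not redundant exactly when $U^j=\{i\}$ for some $j$.

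Let $\cB_1$ consist of the sets $U$ with $|S_U|\le k$ in which one of the first $\min(k+1,|R_U|)$ rows of $R_U$ is redundant. Draw $U$ with probability $\hat G(U)^2$. By Lemma~\ref{lem:coeff}, given $R_U$, the sets $U_i$ for $i\in R_U$ are independent, with laws $\widehat{f_i^\circ}(\cdot)^2$. Condition on all of them but one. If their union has more than $k$ elements, then $U\notin\cB_1$. Otherwise the remaining row is redundant with probability at most $\lambda_k$. A union bound gives
\[
\sum_{U\in\cB_1}\hat G(U)^2\le(k+1)\lambda_k.
\]
Let $\cB_2$ consist of the sets $U$ with $|R_U|,|S_U|\le k$ that have a redundant column. The same argument gives $\sum_{U\in\cB_2}\hat H(U)^2\le k\lambda_k$.

Now suppose $|S_U|\le k$ and $U\notin\cB_1\cup\cB_2$. At most $k$ rows are not redundant, since each of them has a column to itself. So $|R_U|\le k$, and no row or column is redundant. Take any $j\in S_U$. Since column $j$ is not redundant, $U_i=\{j\}$ for some $i$. Since row $i$ is not redundant, $U^j=\{i\}$. Thus $U$ is a matching. Applying Cauchy--Schwarz to $\sum|\hat G(U)\hat H(U)|$ over $\cB_1$ and over $\cB_2$ finishes the proof.
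\end{proof}

This argument uses only the absolute values of the coefficients. The high levels need more, since the real-valued functions $\prod_j(1+cz_j)$ can have tiny normalized coefficients and still give the same product along rows as along columns. So we must use the fact that $g$ is Boolean. We do this by revealing the premises one at a time.

Write $\mu=\E g$ and $V=V(g)$, and define
\[
\gamma_i(z)=\E[g^\circ\mid z_1,\ldots,z_i],\qquad\gamma_i=\gamma_{i-1}+z_i\beta_i,
\]
where $\beta_i$ depends only on $z_1,\ldots,z_{i-1}$. Put $s_i=\|\gamma_i\|^2$ and $\Delta_i=s_i-s_{i-1}=\|\beta_i\|^2$, so that $0=s_0\le\cdots\le s_m=1$. Let $\Pi_i$ be the orthogonal projection onto the span of $1$ and $\gamma_{i-1}$, and set
\[
\theta_i=\|\Pi_i\beta_i\|/\|\beta_i\|,
\]
with $\theta_i=0$ if $\beta_i=0$. Finally, let $g_i=\mu+\sqrt V\gamma_i$ and $w_i=1-g_i^2$. Because $g$ is Boolean,
\begin{equation}
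\label{eq:boolean}
|g_{i-1}|+\sqrt V|\beta_i|\le1,\qquad w_i\ge0,\qquad\E w_i=V(1-s_i).
\end{equation}

Once most of the variance has been revealed, the value of $g$ is usually settled. The later increments then live mostly on a rare event, which makes them nearly orthogonal to $1$ and to $\gamma_{i-1}$. We prove this with a Bellman function, a standard device for martingale inequalities.

\begin{lem}
\label{lem:tail}
If $0<\eta\le1/4$ and $s_l\ge1-\eta$, then $\sum_{i>l}\theta_i\Delta_i\le4\eta^{1/4}\sum_{i>l}\Delta_i$.
\end{lem}
\begin{proof}
Let $\psi(t)=\int_{|t|}^1\arcsin r\,dr$ on $[-1,1]$. Then $0\le\psi(t)\le\frac\pi2(1-t^2)$, and $-\psi''(t)=(1-t^2)^{-1/2}$ is convex. For $|t|<1$ and $0\le b\le1-|t|$, Jensen's inequality gives
\[
\psi(t)-\frac{\psi(t+b)+\psi(t-b)}2=\frac12\int_{-b}^b\frac{b-|r|}{\sqrt{1-(t+r)^2}}\,dr\ge\frac{b^2}{2\sqrt{1-t^2}}.
\]
Let $J_i=\E[\beta_i^2w_{i-1}^{-1/2}]$. Here the integrand is read as $0$ where $w_{i-1}=0$, since $\beta_i=0$ there. Taking $t=g_{i-1}$ and $b=\sqrt V|\beta_i|$ shows that $\E\psi(g_{i-1})-\E\psi(g_i)\ge VJ_i/2$. Summing and using \eqref{eq:boolean},
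\[
\sum_{i>l}J_i\le\frac2V\,\E\psi(g_l)\le\pi(1-s_l).
\]

Fix $i>l$, so that $\E w_{i-1}\le V\eta$. For any function $u$, Cauchy--Schwarz gives
\[
\E[\beta_iu]^2\le J_i\,\E[u^2w_{i-1}^{1/2}].
\]
For $u=1$, the last factor is at most $\sqrt\eta$. For $u=\gamma_{i-1}/\sqrt{s_{i-1}}$ we have $\|u\|=1$ and $|u|\le3/\sqrt V$, so the last factor is at most $(3/\sqrt V)\sqrt{V\eta}=3\sqrt\eta$. These two functions form an orthonormal basis for the range of $\Pi_i$. Hence $\theta_i^2\Delta_i\le4\sqrt\eta\,J_i$, and
\[
\sum_{i>l}\theta_i^2\Delta_i\le4\pi\sqrt\eta\,(1-s_l)=4\pi\sqrt\eta\sum_{i>l}\Delta_i.
\]
The lemma follows from Cauchy--Schwarz, since $\sqrt{4\pi}<4$.
\end{proof}

A flat function may still have an influential argument, so $s_i$ may reach $1-\eta$ in one large jump. The next lemma will handle that step.

\begin{lem}
\label{lem:jump}
For every $l\in[m]$, we have $|\E\beta_l|\le\tau$ and $|\E[\beta_l\gamma_{l-1}]|\le(1-s_l)+2\tau s_{l-1}$.
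\end{lem}
\begin{proof}
The first bound holds because $\E\beta_l=\widehat{g^\circ}(\{l\})$. Expanding $w_l=1-(g_{l-1}+z_l\sqrt V\beta_l)^2$ gives
\[
\E[z_lw_l]=-2\sqrt V\,\E[g_{l-1}\beta_l]=-2\mu\,\hat g(\{l\})-2V\,\E[\beta_l\gamma_{l-1}].
\]
By \eqref{eq:boolean} and flatness, $|\E[\beta_l\gamma_{l-1}]|\le\frac12(1-s_l)+\tau|\mu|$. Also by \eqref{eq:boolean},
\[
(1-\mu^2)\Delta_l=\E[V\beta_l^2]\le\E[\sqrt V|\beta_l|]\le1-|\mu|.
\]
So $\Delta_l\le1/(1+|\mu|)$, which gives $|\mu|\le2(1-\Delta_l)=2(1-s_l+s_{l-1})$. Substitute this and use $\tau\le1/4$.
\end{proof}

\begin{prop}
\label{prop:high}
Let $k\ge1$ and $\tau\le k^{-1/5}$. If $H_S=0$ whenever $|S|\le k$, then
\[
|\E[GH]|\le4k^{-1/40}\,\|G\|\,\|H\|.
\]
\end{prop}
\begin{proof}
Assume $\|G\|=\|H\|=1$, and put $\eta=k^{-1/5}\ge\tau$. The claim is trivial if $\eta>1/4$, so assume $\eta\le1/4$.

Grouping the terms of $G$ by the largest element of $R$, we write $G-\E G=\sum_i\xi_iQ_i$. Here $Q_i$ depends only on the rows before $i$, and $\sum_i\|Q_i\|^2\le1$. Let
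\[
D_i=\E[\xi_iH\mid\text{rows }1,\ldots,i-1].
\]
Since $\E H=0$, we have $\E[GH]=\sum_i\E[Q_iD_i]$. So it suffices to prove $\sum_i\|D_i\|^2\le16\eta^{1/4}$.

Fix $i$. The columns are independent, so
\[
\E[H\mid\text{rows }1,\ldots,i]=\sum_SH_S\prod_{j\in S}\gamma_i(M_{*j})=\sum_{T\subset[n]}v_T\prod_{j\in T}M_{ij},
\]
where
\begin{equation}
\label{eq:v}
v_T=\prod_{j\in T}\beta_i(M_{*j})\cdot\sum_{S\supset T}H_S\prod_{j\in S\setminus T}\gamma_{i-1}(M_{*j})
\end{equation}
depends only on the rows before $i$. Thus $D_i=\sum_{T\ne\emptyset}\widehat{f_i^\circ}(T)\,v_T$.

Let $q(s)=\sum_SH_S^2s^{|S|}$. This is increasing and convex on $[0,1]$, with $q(1)=1$ and $q(s)\le s^k$. The conditional expectation above has squared norm $q(s_i)$, and $\|v_\emptyset\|^2=q(s_{i-1})$. Therefore
\[
N_i:=\sum_{T\ne\emptyset}\|v_T\|^2=q(s_i)-q(s_{i-1}).
\]
In particular $\sum_iN_i=1$, and $\|D_i\|^2\le N_i$ by Cauchy--Schwarz.

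The main point is that the $v_T$ are nearly orthogonal when $\theta_i$ is small. Let $T\ne T'$, say with $j\in T\setminus T'$, and apply $\Pi_i$ in the variables of column $j$. This fixes $v_{T'}$. It multiplies the norm of $v_T$ by $\theta_i$, because $v_T$ is $\beta_i(M_{*j})$ times a function of the other columns. So $|\E[v_Tv_{T'}]|\le\theta_i\|v_T\|\|v_{T'}\|$, and
\begin{equation}
\label{eq:gram}
\|D_i\|^2\le\sum_{T\ne\emptyset}\widehat{f_i^\circ}(T)^2\|v_T\|^2+\theta_i\Bigl(\sum_{T\ne\emptyset}|\widehat{f_i^\circ}(T)|\,\|v_T\|\Bigr)^2\le(\tau^2+\theta_i)N_i.
\end{equation}

Let $l\ge1$ be the first index with $s_l\ge1-\eta$. Note that $q(1-\eta^4)\le e^{-\eta^4k}=e^{-1/\eta}\le\eta$. So the indices before $l$ contribute
\[
\sum_{i<l}\|D_i\|^2\le q(s_{l-1})\le\eta.
\]

Next consider the indices after $l$. By convexity of $q$, the slopes $N_i/\Delta_i$ are nondecreasing along the indices with $\Delta_i>0$. Hence $(N_i)_{i>l}$ is a nonnegative combination of the sequences $(\Delta_i\mathbf 1_{i>l'})_{i>l}$ with $l'\ge l$. Lemma~\ref{lem:tail} applies to each of these, so $\sum_{i>l}\theta_iN_i\le4\eta^{1/4}$. By \eqref{eq:gram},
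\[
\sum_{i>l}\|D_i\|^2\le\eta^2+4\eta^{1/4}.
\]

It remains to treat $i=l$. Put $\delta=1-s_l$ and $s=s_{l-1}$. If $\delta>\eta^4$, then $\|D_l\|^2\le q(s_l)\le\eta$. So assume $\delta\le\eta^4$, which gives $\Delta_l\ge\eta-\eta^4\ge\eta/2$. There are two cases.
\begin{itemize}
\item Suppose $s>\delta^{3/2}$. By Lemma~\ref{lem:jump},
\[
\|\Pi_l\beta_l\|\le\tau+\frac{\delta+2\tau s}{\sqrt s}\le3\tau+\delta^{1/4}\le4\eta.
\]
So $\theta_l\le6\sqrt\eta$, and \eqref{eq:gram} gives $\|D_l\|^2\le\eta^2+6\sqrt\eta$.

\item Suppose $s\le\delta^{3/2}$. Let $v'_T=H_T\prod_{j\in T}\beta_l(M_{*j})$ be the term $S=T$ of \eqref{eq:v}. It is orthogonal to the other terms, since $\E\gamma_{l-1}=0$. Convexity gives $\delta q'(1-\delta)\le1$, and so
\[
\sum_{T\ne\emptyset}\|v_T-v_T'\|^2=N_l-q(\Delta_l)\le q(s_l)-q(s_l-s)\le s\,q'(1-\delta)\le\sqrt\delta\le\eta^2.
\]
For $T\ne T'$, the cosine between $v'_T$ and $v'_{T'}$ has absolute value at most $|\E\beta_l|/\|\beta_l\|\le2\sqrt\eta$. We estimate $\sum\widehat{f_l^\circ}(T)v'_T$ as in \eqref{eq:gram}, and the remainder by Cauchy--Schwarz. This gives $\|D_l\|^2\le2(\eta^2+2\sqrt\eta)+2\eta^2$.
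\end{itemize}
In every case $\|D_l\|^2\le7\sqrt\eta$. The total is at most $\eta+\eta^2+4\eta^{1/4}+7\sqrt\eta\le16\eta^{1/4}$.
\end{proof}

Putting the two propositions together answers the question of Section~\ref{sec:setup}.

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $0<\tau\le1/20$, let $m$ and $n$ be arbitrary, and let $g,f_1,\ldots,f_m$ be $\tau$-flat. Then for all $G\in\cP$ and $H\in\cC$,
\[
\Bigl|\Cov(G,H)-\sum_{|R|=|S|\ge1}G_RH_S\per(A_{R,S})\Bigr|\le C\bigl(\log\tfrac1\tau\bigr)^{-1/40}\sqrt{\Var G\,\Var H}.
\]
If each $h\in\{g,f_1,\ldots,f_m\}$ has all influences at most $\tau V(h)$, which is automatic when these functions are monotone, then $(\log\frac1\tau)^{-1/40}$ can be replaced by $\tau^{1/100}$.
\end{thm}
\begin{proof}
We may assume that $G$ and $H$ have mean $0$ and norm $1$. Take an integer $k$ with $1\le k\le\tau^{-5}$, and split $H$ into its levels up to $k$ and its levels above $k$. Apply Proposition~\ref{prop:low} to the first part. Apply Proposition~\ref{prop:high}, Lemma~\ref{lem:per}, and \eqref{eq:norm} to the second. This bounds the left-hand side by
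\[
2\sqrt{(k+1)\lambda_k}+4k^{-1/40}+(3/4)^k.
\]
In general $\lambda_k\le2^k\tau^2$, and we take $k=\lfloor\log_2(1/\tau)\rfloor$. Under the hypothesis on influences $\lambda_k\le k\tau$, and we take $k=\lfloor\tau^{-2/5}\rfloor$.
\end{proof}

\section{Consequences and Comparison with Existing Literature}
\label{sec:compare}

We now return to the paradox. From here on, $o(1)$ denotes a quantity bounded in absolute value by a function of $\tau$ alone that tends to $0$ with $\tau$.

\subsection{Normal Pairs}

For a normal pair, $\cP$ and $\cC$ share a nonconstant function. In general, their closeness is measured by the \emph{maximal correlation} of $x$ and $y$. This is the largest correlation coefficient between nonconstant $G\in\cP$ and $H\in\cC$.

\begin{cor}
\label{cor:maxcorr}
If $g,f_1,\ldots,f_m$ are $\tau$-flat, then the maximal correlation of $x$ and $y$ is $\|A\|+o(1)$. It is therefore at most $\min(2/\pi,\sqrt{W(g)})+o(1)$. If all the $f_i$ equal $f$, it is $\sqrt{W(f)W(g)}+o(1)$.
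\end{cor}
\begin{proof}
For centered unit vectors $G$ and $H$, Lemma~\ref{lem:per} gives $|B_A(G,H)|\le\|A\|$. Equality holds for the linear $G$ and $H$ given by top singular vectors of $A$. Now apply Theorem~\ref{thm:main} and \eqref{eq:norm}. If the $f_i$ coincide, then $A=ab_1^{\mathsf T}$.
\end{proof}

The tribes function has influences $O(\log m/m)$ and $W(g)=O(\log^2m/m)$ \cite{OD}. This gives the second example of the introduction.

The theorems of \cite{DH,Zhang,CF} describe exact agreement between the two procedures. Those of \cite{Nehama,FLMM,AF} and \cite[Theorem 1.1]{CFMMS} describe agreement with probability near $1$, on a fixed agenda. Corollary~\ref{cor:maxcorr} describes the opposite end of the range. It needs flatness on both sides: the maximal correlation is $1$ if $g$ is a dictatorship, or if all the $f_i$ are the same dictatorship.

\subsection{Condorcet's and Ostrogorski's Paradoxes}

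Theorem~\ref{thm:mis} requires small influences, but we will not need to assume this of the verdicts. The reason is that each single row or column of $A$ is small, so influential coordinates can be deleted. A similar deletion is used by Mossel \cite{Mossel}.

\begin{cor}
\label{cor:main}
Let $g,f_1,\ldots,f_m$ be $\tau$-flat, and let $G\in\cP$ and $H\in\cC$ take values in $\bits$. Then
\begin{equation}
\label{eq:cov}
|\Cov(G,H)|\le\frac2\pi\arcsin(\|A\|)\sqrt{\Var G\,\Var H}+o(1),
\end{equation}
and
\[
\Pr[G\ne H]\ge p_*\,(1-\E G\,\E H)-o(1).
\]
In particular, for every $f_0$, the paradox has probability at least $p_*-o(1)$ if one of the verdicts is unbiased. This applies whenever $g,f_1,\ldots,f_m$ are balanced.
\end{cor}
\begin{proof}
Fix $0<\eps<1$, and take $d_0,\iota$ from Theorem~\ref{thm:mis} with $\alpha=\eps/4$. Let $\rho=\|A\|$, which is at most $3/4$ by \eqref{eq:norm}. By Theorem~\ref{thm:main}, it is enough to bound $B_A(G,H)$. If $V(g)<\eps$, then Lemma~\ref{lem:levelone} gives $|B_A(G,H)|\le\rho\le(3\eps)^{1/4}$. So assume $V(g)\ge\eps$.

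Obtain $A'$ from $A$ by setting the following to zero:
\begin{itemize}
\item the rows $i$ with $V(f_i)<\eps$;
\item the rows whose low-degree influence on $G$ exceeds $\iota$;
\item the columns whose low-degree influence on $H$ exceeds $\iota$.
\end{itemize}
By Lemma~\ref{lem:levelone}, the rows of the first kind have total squared length at most $\sqrt{3\eps}$. There are at most $2d_0/\iota$ lines of the other two kinds, and every row and column of $A$ has length at most $\tau$. Hence
\[
\|A-A'\|^2\le\sqrt{3\eps}+2d_0\tau^2/\iota,\qquad\|A'\|\le\rho.
\]

Let $G'$ and $H'$ be the averages of $G$ and $H$ over the deleted coordinates. They have the same means as $G$ and $H$, they satisfy the hypotheses of Theorem~\ref{thm:mis}, and $B_{A'}(G,H)=B_{A'}(G',H')$. By Lemma~\ref{lem:per}, Cauchy--Schwarz, and \eqref{eq:mis},
\begin{align*}
|B_{A'}(G,H)|&\le\Bigl(\sum_{R\ne\emptyset}\rho^{|R|}(G'_R)^2\Bigr)^{1/2}\Bigl(\sum_{S\ne\emptyset}\rho^{|S|}(H'_S)^2\Bigr)^{1/2}\\
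&\le\frac2\pi\arcsin(\rho)\sqrt{\Var G\,\Var H}+2\sqrt\eps.
\end{align*}
Passing from $A'$ back to $A$ costs at most $2\|A-A'\|$. Letting $\tau\to0$ and then $\eps\to0$ proves \eqref{eq:cov}.

Finally, $2\Pr[G\ne H]=1-\E G\,\E H-\Cov(G,H)$, and $\sqrt{\Var G\,\Var H}\le1-\E G\,\E H$. The second inequality now follows from \eqref{eq:norm} and the identity $1-\frac2\pi\arcsin\frac2\pi=2p_*$.
\end{proof}

Some condition on the means is necessary, since two nearly constant verdicts can agree almost always. We next show that $p_*$ is sharp and describe the functions that approach it.

\begin{cor}
\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item If $g,f_0,\ldots,f_m$ are majority functions, and $m,n\to\infty$ through odd values at any relative rate, then the probability of the paradox tends to $p_*$.
\item Consider any sequence in which $g,f_1,\ldots,f_m$ are $\tau$-flat with $\tau\to0$, one verdict is unbiased, and the probability of the paradox tends to $p_*$. Then $\Pr[g\ne\sgn L_g]\to0$ and $\sum_ia_i^2\to2/\pi$, and there are weighted majorities $f_*$ such that
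\[
\sum_ia_i^2\,\min\bigl(\Pr[f_i\ne f_*],\,\Pr[f_i\ne-f_*]\bigr)\to0.
\]
\end{enumerate}
\end{cor}
\begin{proof}
(1) We use the following facts about majority on an odd number $N$ of bits \cite[Section 5.3]{OD}. Its influences are $O(N^{-1/2})$. Its coefficients on level $d$ are all equal, with a sign that depends only on $d$. Its weight on level $d$ tends to $\omega_d$, where $\sum_d\omega_dr^d=\frac2\pi\arcsin r$.

All entries of $A$ equal $\rho/\sqrt{mn}$, where $\rho\to\omega_1=2/\pi$. So for the two verdicts, the $d$-th term of $B_A$ has the same limit as
\[
d!\,\rho^d(mn)^{-d/2}\,\omega_d\sqrt{\binom md\binom nd},
\]
namely $(2/\pi)^d\omega_d$. The terms are eventually dominated by $(3/4)^d$. By Theorem~\ref{thm:main}, the covariance of the verdicts tends to $\frac2\pi\arcsin\frac2\pi=1-2p_*$. Both verdicts are unbiased, so the claim follows.

(2) The covariance of the verdicts tends to $1-2p_*$, so \eqref{eq:cov} and \eqref{eq:norm} force $\|A\|\to2/\pi$. Choose a unit vector $v$ with
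\[
\|A\|^2=\|Av\|^2=\sum_ia_i^2\langle b_i,v\rangle^2.
\]
The numbers $\sum_ia_i^2=W(g)$ and $\|b_i\|^2=W(f_i)$ are all at most $2/\pi+2\tau$. Hence $W(g)\to2/\pi$, and Lemma~\ref{lem:levelone} gives the claim about $g$.

By Markov's inequality, $\langle b_i,v\rangle^2\to2/\pi$ uniformly over all $i$ outside a set whose weight $\sum a_i^2$ tends to $0$. For these $i$ we have $W(f_i)\to2/\pi$, and the $L^2$ distance from $L_{f_i}$ to one of $\pm\sum_jv_jz_j$ tends to $0$. By Lemma~\ref{lem:levelone}, $L_{f_i}$ is asymptotically normal and $\Pr[f_i\ne\sgn L_{f_i}]\to0$. So $f_*=\sgn(\sum_jv_jz_j)$ works.
\end{proof}

In a nontrivial normal pair, the proposition and the rule have the same type, a fact that \cite{Zhang} calls a duality. Part (2) shows that the duality reappears among flat functions, with weighted majority as the common type. When a single rule is used throughout, we also get a bound in the other direction.

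\begin{cor}
\label{cor:range}
Let $g$ and $f$ be balanced and $\tau$-flat, and let $f_0=\cdots=f_m=f$. Then the probability of the paradox lies between $p_*-o(1)$ and $\frac12+o(1)$.
\end{cor}
\begin{proof}
The lower bound is Corollary~\ref{cor:main}. The verdicts have coefficients $G_R=\hat g(R)$ and $H_S=\hat f(S)$. The first term of $B_A(G,H)$ is then $W(f)W(g)=\|A\|^2$. By Lemma~\ref{lem:per}, the other terms sum to at least $-\|A\|^2$. So $\Cov(G,H)\ge-o(1)$.
\end{proof}

The model for these results is the answer to Kalai's question.

\begin{thm}[Theorem 2.9, \cite{MOO}, paraphrased]
With three alternatives and uniformly random rankings, an odd voting rule whose influences tend to $0$ avoids Condorcet's paradox with limiting probability at most $\frac34+\frac3{2\pi}\arcsin\frac13\approx0.9123$. Majority attains this value.
\end{thm}

There, the correlation $1/3$ is a property of a single voter's ballot, and the noise operator is present from the start. Here $x$ is indexed by premises and $y$ by judges, so their coordinates are not paired. The noise operator appears only through Theorem~\ref{thm:main}, and its strength $2/\pi$ is itself the result of an optimization.

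When all the functions are majorities, the doctrinal paradox is Ostrogorski's paradox \cite{RD}. Its probability for a small number of issues is studied in \cite{GM}, and the probability of the doctrinal paradox under majority and quota rules is studied in \cite{List,LX}. The limit in Corollary~\ref{cor:sharp}(1) is essentially a central limit computation. Our contribution is its optimality.

\subsection{Approximate Polymorphisms}

The closest theorem in the literature is the following.

\begin{thm}[Theorem 1.2, \cite{CFMMS}, paraphrased]
\label{thm:cfmms}
Fix $g$, not a constant, a dictatorship, or a negated dictatorship. There is a sharp threshold $s_g<1$ with the following property. If $f_0=\cdots=f_m=f$ and the verdicts agree with probability at least $s_g+\eps$, then some Fourier coefficient of $f$ is bounded away from $0$ in terms of $g$ and $\eps$.
\end{thm}

The threshold is $1/2$ for XOR and about $0.815$ for the binary AND, and the authors remark that it may be hard to compute in general. For flat $g$, Theorem~\ref{thm:main} gives an asymptotic formula for the best agreement that a balanced flat rule can reach. Let $\He_d$ be the monic Hermite polynomials, and for $0\le r\le1$ put
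\[
\alpha_d=\sum_{|R|=d}\hat g(R)\prod_{i\in R}a_i,\qquad\Lambda_g(r)=\sum_{d=0}^m\alpha_d\,r^d\He_d(Z).
\]

\begin{cor}
\label{cor:formula}
Let $g$ and $f$ be $\tau$-flat, with $f$ balanced, and let $f_1=\cdots=f_m=f$. The least probability of the paradox over all $f_0$ is
\[
\tfrac12-\tfrac12\,\E\bigl|\Lambda_g\bigl(\sqrt{W(f)}\bigr)\bigr|+o(1).
\]
This is at least $\frac12-\frac12\E|\Lambda_g(\sqrt{2/\pi})|-o(1)$, with equality up to $o(1)$ when $f$ is majority. So for every flat proposition, majority is asymptotically the best common balanced flat rule for the premises.
\end{cor}
\begin{proof}
Let $G=g(x)$, so that $G_R=\hat g(R)$. The least probability is $\frac12-\frac12\E\bigl|\E[G\mid y]\bigr|$. Put $t_j=\hat f(\{j\})\zeta_j$, and let $e_d$ be the $d$-th elementary symmetric polynomial in the $t_j$. Here $\per(A_{R,S})=d!\prod_{i\in R}a_i\prod_{j\in S}\hat f(\{j\})$, so for all $H\in\cC$,
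\[
\E G\,\E H+B_A(G,H)=\E[KH],\qquad\text{where }K=\sum_d\alpha_d\,d!\,e_d.
\]
Applying Theorem~\ref{thm:main} with $H=\E[G\mid y]-K$ gives $\|\E[G\mid y]-K\|=o(1)$.

We must compare $\E|K|$ with $\E|\Lambda_g(r)|$, where $r=\sqrt{W(f)}$. We have $|\alpha_d|\le W(g)^{d/2}/\sqrt{d!}$, while $\|d!\,e_d\|$ and $\|\He_d(Z)\|$ are at most $\sqrt{d!}$. So the $d$-th terms of $K$ and of $\Lambda_g$ have norm at most $W(g)^{d/2}\le(3/4)^{d/2}$.

Take any sequence with $\tau\to0$. It suffices to show that the difference tends to $0$ along a subsequence, so assume that $V(g)$, $r$, and every $\alpha_d$ converge. If $V(g)\to0$, then $W(g)\to0$ by Lemma~\ref{lem:levelone}, and both $K-\alpha_0$ and $\Lambda_g(r)-\alpha_0$ tend to $0$ in $L^2$.

Otherwise the $t_j$ are independent, centered, and uniformly small, with total variance $r^2\to r_0^2$. Their power sums then satisfy $p_1\to r_0Z$ in distribution, and $p_2\to r_0^2$ and $p_3,p_4,\ldots\to0$ in probability. Compare the formal series
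\[
\sum_de_dX^d=\exp\Bigl(p_1X-\frac{p_2X^2}2+\frac{p_3X^3}3-\cdots\Bigr),\qquad\sum_d\frac{r_0^d\He_d(Z)}{d!}X^d=e^{r_0ZX-r_0^2X^2/2}.
\]
They show that any finitely many of the variables $d!\,e_d$ converge jointly in distribution to the variables $r_0^d\He_d(Z)$. The $L^2$ bounds above give uniform integrability and control the tails of both sums. This proves the formula.

For $r'<r$, the Ornstein--Uhlenbeck operator with parameter $r'/r$ maps $\Lambda_g(r)$ to $\Lambda_g(r')$, and it is a contraction on $L^1$. So $\E|\Lambda_g(r)|$ is nondecreasing in $r$. It is also Lipschitz, with constant at most $\sum_dd(3/4)^{d/2}$. The remaining claims follow from Lemma~\ref{lem:levelone}, and from the fact that $W(f)\to2/\pi$ for majority.
\end{proof}

Our results differ from Theorem~\ref{thm:cfmms} as follows.
\begin{itemize}
\item They are uniform in $m$. For each $\eps>0$ there is a single $\tau>0$ such that, for all balanced $f$ and all balanced $\tau$-flat $g$ of any arities, agreement $1-p_*+\eps$ forces $|\hat f(S)|>\tau$ for some $S$. The constant $1-p_*\approx0.7197$ is best possible.
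\item Theorem~\ref{thm:main} and Corollary~\ref{cor:main} allow a different rule for each premise. Theorem~\ref{thm:main} also evaluates the covariance of arbitrary real statistics.
\item Theorem~\ref{thm:cfmms} covers propositions such as AND, which are not flat. Neither result contains the other.
\end{itemize}

\section{Conclusion and Future Direction}
\label{sec:conclusion}

For flat functions and uniformly random judgments, the dependence between the collective premises and the individual conclusions is governed, up to a small error, by one matrix of first-level Fourier coefficients. Exact consistency singles out OR, AND, and XOR. Among flat functions with an unbiased verdict, the best possible consistency singles out weighted majority, both for the proposition and for the rules.

We leave three questions open. First, our error term is polynomial in $\tau$ under small influences but only logarithmic in general, and we do not know whether this gap is real. Second, the martingale in Proposition~\ref{prop:high} uses the fact that all judges apply the same $g$. Does the permanent formula survive if each judge has a different flat doctrine, as in the generalized polymorphisms of \cite{CF}? Third, it would be good to have a formula, uniform in $m$, when only the rules are flat. Sets other than matchings would then contribute, and such a formula could unify Theorems~\ref{thm:main} and \ref{thm:cfmms}.

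\end{document}
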